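\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{\textit{Assumption}}

\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Distributed Equilibrium Seeking in Energy Sharing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prosumers who trade power through a sharing market play a generalized Nash game. Wang \emph{et al.} gave a distributed inertial algorithm for this game and showed that it converges to a generalized Nash equilibrium (GNE). The setting is a feasible market with convex differentiable costs, a connected undirected communication graph, a positive definite step-size matrix, and a constant inertial parameter $0<\eta<1/3$. This paper gives a short, elementary proof of that theorem. The game and the algorithm are both described by nondecreasing scalar supply curves. The inertia is handled by a weighted sum of two squared distances, borrowed from the stability theory of two-step integrators. Its decrement is affine in the reference point, so it can be read off at the new iterate without estimating any cross term. No maximal monotone operator theory is used. The endpoints $\eta=0$ and $\eta=1/3$ are covered as well.
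\end{abstract}

\section{Introduction}
Local generation and storage have turned many electricity customers into prosumers, who may buy power at one time and sell it at another. In the sharing market of Chen \emph{et al.} \cite{Chen19}, each prosumer submits a bid, and all the bids together set the price. Since the price enters every cost and every balance constraint, the prosumers play a generalized Nash game. Wang \emph{et al.} \cite{Wang} added capacity limits and designed an algorithm, called SGNE, in which only neighbors communicate. Their main result \cite[Theorem 6]{Wang} is that SGNE converges to a generalized Nash equilibrium (GNE) for suitable step sizes and any inertial parameter $0<\eta<1/3$.

SGNE is an inertial form of the primal-dual method of Chambolle and Pock \cite{CP}, which He and Yuan \cite{HY} identified as a proximal point method in a modified metric. The convergence proofs that we know for such inertial methods fall into two groups. The first follows Alvarez and Attouch \cite{AA}, to whom the bound $1/3$ is due, and includes \cite{LP,Wang,MFP}. There the Lyapunov function is written with a negative term. One argument is then needed to bound it from below, and another, which sums positive parts of increments, to show that the distance to a solution converges.

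The second group treats inertia as a correction term. Malitsky and Tam \cite[Corollary 4.4]{MT} recover the inertial proximal method from their forward-reflected-backward scheme. Morin, Banert and Giselsson \cite[Lemma 3.1, Theorem 3.1, Corollary 4.1]{MBG} give the simplest earlier proof known to us. They rescale the iteration by $1/(1-\eta)$ and introduce a corrected iterate. They then expand an inner product by a four-point identity, bound a cross term by Young's inequality with a tuned weight, and regroup the result into a nonnegative Lyapunov function. Finally they pass from the corrected iterate back to the original one. To use any of these general theorems for SGNE, one must also link the game to a maximally monotone inclusion. In \cite{Wang} this takes a variational inequality, a multiplier theorem, and sum and resolvent theorems for monotone operators.

In this paper we prove the theorem directly, using only calculus, linear algebra and the Bolzano--Weierstrass theorem. There are two simplifications.
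\begin{itemize}
\item The inertial estimate is reduced to an evaluation at one point. We measure the distance from a point $w$ to the iterates $\omega_t$ by
\[
(1-2\eta)\|\omega_t-w\|_\Theta^2+\eta\|2\omega_t-\omega_{t-1}-w\|_\Theta^2,
\]
where $\Theta$ is the step-size matrix. The decrement at a solution is at least the decrement at $w=\omega_{t+1}$, where the factor $1-3\eta$ is visible at once. There is no rescaling, Young's inequality or auxiliary recursion. The distance to $\omega_t$ is itself one of the terms, so the proof ends just as it does without inertia.
\item The variational and operator theory is replaced by one continuous nondecreasing supply curve per prosumer. Continuity gives an equilibrium, and monotonicity gives the one inequality needed about the algorithm.
\end{itemize}

Several ingredients are known. The two-square expression is a combination of the energy of the implicit Euler method and Dahlquist's $G$-stability energy of the two-step backward differentiation formula (BDF2) \cite{Dahlquist,HW,Emmrich}. Once expanded, it equals the Lyapunov function of the earlier proofs; see Remark \ref{rem:origin}. The inequality in Lemma \ref{lem:angle} is the usual one for this metric \cite{HY,Wang}. The equivalent optimization problem comes from \cite{Chen19,Wang}, and the elimination of a player's bid also appears in \cite{Chen20}. Our contribution is the short argument that these forms permit.

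Section \ref{sec:prelim} fixes notation, and Section \ref{sec:game} states the game. Section \ref{sec:equiv} describes its equilibria. Section \ref{sec:alg} recalls the algorithm, and Section \ref{sec:conv} proves convergence. Section \ref{sec:ex} illustrates the hypotheses, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
The all-ones vector is $\one$. For a symmetric positive definite matrix $\Theta$, write $\langle x,y\rangle_\Theta=x\tr\Theta y$ and $\|x\|_\Theta^2=\langle x,x\rangle_\Theta$. For a nonempty compact interval $I$, let $[u]_I$ be the point of $I$ nearest to $u$. For $x\in I$, put
\[
N_I(x)=\{v\in\R : v(y-x)\le0\ \text{for all } y\in I\}.
\]
A differentiable convex function $f$ attains its minimum over $I$ at $x$ if and only if $-f'(x)\in N_I(x)$. If $\phi:\R\to\R$ is an increasing bijection and $x\in I$, then
\begin{equation}\label{eq:clip}
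x=[\phi^{-1}(v)]_I\iff v-\phi(x)\in N_I(x),
\end{equation}
because $v-\phi(x)$ has the same sign as $\phi^{-1}(v)-x$.

\section{Energy Sharing Game}\label{sec:game}
\subsection{Prosumers and the market}
There are $n\ge2$ prosumers. They communicate over a connected undirected graph with Laplacian $L$. Thus $L$ is symmetric, its kernel is spanned by $\one$, and its range is $\one^\perp$.

Prosumer $i$ has a demand $D_i$. It chooses a generation $p_i$ in a nonempty compact interval $\Omega_i=[\underline p_i,\overline p_i]$ and a bid $b_i\in\R$. It then buys the quantity $q_i(b)$ at the price $\mu_c(b)$, where
\begin{equation}\label{eq:price}
q_i(b)=a_i\mu_c(b)+b_i,\qquad \mu_c(b)=-\frac{\one\tr b}{\one\tr a},
\end{equation}
and the elasticities $a_i<0$ are given. The clearing constraint $\sum_i q_i(b)=0$ holds for every $b$, so it need not be imposed.

\subsection{The game}
Given the other bids, prosumer $i$ solves
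\begin{subequations}\label{eq:game}
\begin{align}
\min_{p_i\in\Omega_i,\ b_i\in\R}\quad & h_i(p_i)+q_i(b)\mu_c(b)\\
\text{s.t.}\quad & p_i+q_i(b)=D_i. \label{eq:local}
\end{align}
\end{subequations}
A GNE is a profile $(p,b)$ that solves all $n$ problems simultaneously.

\begin{assumption}\label{as:convex}
Each cost $h_i:\R\to\R$ is convex and differentiable.
\end{assumption}
\begin{assumption}\label{as:feas}
The market is feasible: $\one\tr\underline p\le\one\tr D\le\one\tr\overline p$.
\end{assumption}

\begin{remark}
These are the hypotheses of \cite[Theorem 6]{Wang}, made explicit. Connectedness and the symmetry of $L$ are used there without being listed. Assumption 2 of \cite{Wang} asks that \eqref{eq:game} be feasible, which must mean feasible for all players at once, since otherwise no GNE exists. Summing \eqref{eq:local} over $i$ then gives our Assumption \ref{as:feas}. We do not require strict feasibility.
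\end{remark}

\section{Equivalent Problem and Existence of GNE}\label{sec:equiv}
Put $\kappa_i=-\sum_{j\ne i}a_j>0$ and
\[
\tilde h_i(x)=h_i(x)+\frac{x^2}{2\kappa_i}-\frac{D_ix}{\kappa_i}.
\]
The optimization problem associated with the game in \cite{Wang} is
\begin{equation}\label{eq:central}
\min_{p\in\prod_i\Omega_i}\ \sum\nolimits_i\tilde h_i(p_i)\quad\text{s.t.}\quad \one\tr p=\one\tr D.
\end{equation}
Under Assumption \ref{as:convex}, $h_i'$ is continuous and nondecreasing, so $\tilde h_i'$ is an increasing bijection of $\R$. Hence the \emph{supply curve}
\[
S_i(v)=\big[(\tilde h_i')^{-1}(v)\big]_{\Omega_i}
\]
is continuous and nondecreasing. By \eqref{eq:clip}, for $x\in\Omega_i$,
\begin{equation}\label{eq:supply}
x=S_i(v)\iff v-\tilde h_i'(x)\in N_{\Omega_i}(x).
\end{equation}
For a vector $v$, write $S(v)=(S_i(v_i))_i$.

A pair $(p,\pi)$ is a primal-dual optimal solution of \eqref{eq:central} when $p$ is feasible and minimizes the Lagrangian $\sum_i\tilde h_i(p_i)+\pi\one\tr(D-p)$ over $\prod_i\Omega_i$. By \eqref{eq:supply}, this says
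\begin{equation}\label{eq:kkt}
p=S(\pi\one),\qquad \one\tr p=\one\tr D.
\end{equation}

\begin{theorem}\label{thm:game}
Let Assumption \ref{as:convex} hold.
\begin{enumerate}
\item The GNEs are exactly the profiles $(p,\,D-p-\pi a)$ with $(p,\pi)$ satisfying \eqref{eq:kkt}.
\item If Assumption \ref{as:feas} also holds, \eqref{eq:kkt} has a solution.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Fix the bids of the players other than $i$, and let $B_i$ be their sum. Market clearing gives $q_i(b)=\kappa_i\mu_c(b)-B_i$, so \eqref{eq:local} reads $\mu_c(b)=(B_i+D_i-p_i)/\kappa_i$. For each $p_i\in\Omega_i$, exactly one $b_i$ satisfies this equation, and the resulting cost is
\[
h_i(p_i)+(D_i-p_i)(B_i+D_i-p_i)/\kappa_i.
\]
This function of $p_i$ is convex, with derivative $\tilde h_i'(p_i)-\mu_c(b)$. By \eqref{eq:supply}, $(p,b)$ is therefore a GNE if and only if $b=D-p-\pi a$ and $p=S(\pi\one)$ with $\pi=\mu_c(b)$. For $b=D-p-\pi a$, the condition $\pi=\mu_c(b)$ is the same as $\one\tr p=\one\tr D$, by \eqref{eq:price}.

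2) The continuous function $\pi\mapsto\one\tr S(\pi\one)$ equals $\one\tr\underline p$ for sufficiently negative $\pi$ and $\one\tr\overline p$ for sufficiently large $\pi$. Hence it takes the value $\one\tr D$.
\end{proof}

\begin{remark}\label{rem:unique}
All GNEs have the same generation $p^*$, since \eqref{eq:central} is strictly convex. If some $p_i^*$ is interior to $\Omega_i$, then $\pi=\tilde h_i'(p_i^*)$ and the GNE is unique. In general the bids are not unique; see Section \ref{sec:ex} and \cite[Proposition 1]{Chen20}.
\end{remark}

\section{Distributed Algorithm}\label{sec:alg}
\subsection{The iteration}
Choose positive step sizes $\gamma_i,\sigma_z,\sigma_\mu$, and put $\Gamma=\mathrm{diag}(\gamma_i)$. The step-size matrix\footnote{In \cite{Wang}, $\sigma_z$ and $\sigma_\mu$ are also written $\alpha_z$ and $\alpha_\mu$.} is
\begin{equation}\label{eq:Theta}
\Theta=\begin{bmatrix}
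\Gamma&0&-I_n\\
0&\sigma_z^{-1}I_n&-L\\
-I_n&-L&\sigma_\mu^{-1}I_n
\end{bmatrix}.
\end{equation}
The function $H_i(x)=\tilde h_i'(x)+\gamma_ix$ is an increasing bijection of $\R$. For $\omega=(p,z,\mu)\in\R^{3n}$, define $\T\omega=(p^+,z^+,\mu^+)$ by
\begin{subequations}\label{eq:T}
\begin{align}
p_i^+&=\big[H_i^{-1}(\gamma_ip_i-\mu_i)\big]_{\Omega_i},\label{eq:Tp}\\
z^+&=z-\sigma_zL\mu,\\
\mu^+&=\mu+\sigma_\mu\big(2p^+-p-D+L(2z^+-z)\big).
\end{align}
\end{subequations}
These formulas show that $\T$ is continuous. Starting from any $\omega_0,\omega_1\in\R^{3n}$, SGNE \cite[Algorithm 1]{Wang} alternates a prediction and an update:
\begin{equation}\label{eq:sgne}
\tilde\omega_t=\omega_t+\eta(\omega_t-\omega_{t-1}),\qquad \omega_{t+1}=\T\tilde\omega_t.
\end{equation}

\subsection{Reformulation by supply curves}
By \eqref{eq:clip} with $\phi=H_i$ and by \eqref{eq:supply}, the update \eqref{eq:Tp} is equivalent to
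\begin{equation}\label{eq:v}
p^+=S(v),\qquad\text{where } v=\Gamma(p-p^+)-\mu.
\end{equation}
Thus $\omega^*=(p^*,z^*,\mu^*)$ is a fixed point of $\T$ if and only if
\begin{equation}\label{eq:fix}
p^*=S(-\mu^*),\qquad L\mu^*=0,\qquad Lz^*=D-p^*.
\end{equation}

\begin{lemma}\label{lem:angle}
Let Assumption \ref{as:convex} hold and let $\Theta$ be positive definite. For every $\omega$ and every fixed point $\omega^*$ of $\T$,
\begin{equation}\label{eq:angle}
\langle\omega-\T\omega,\ \T\omega-\omega^*\rangle_\Theta\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Write $\T\omega-\omega^*=(\hat p,\hat z,\hat\mu)$. From \eqref{eq:T} and then \eqref{eq:fix},
\[
\Theta(\omega-\T\omega)=
\begin{bmatrix}v+\mu^+\\ L\mu^+\\ D-p^+-Lz^+\end{bmatrix}
=\begin{bmatrix}v+\mu^*+\hat\mu\\ L\hat\mu\\ -\hat p-L\hat z\end{bmatrix}.
\]
Take the scalar product with $(\hat p,\hat z,\hat\mu)$. The terms containing $\hat\mu$ cancel, leaving $(v+\mu^*)\tr\big(S(v)-S(-\mu^*)\big)$. This is nonnegative because each $S_i$ is nondecreasing.
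\end{proof}

\section{Equilibria and Convergence}\label{sec:conv}
\subsection{Equilibria of the algorithm}
\begin{theorem}\label{thm:fix}
Under Assumptions \ref{as:convex} and \ref{as:feas}, $\T$ has a fixed point. Every fixed point has the form $(p^*,z^*,-\pi^*\one)$, where $(p^*,\pi^*)$ satisfies \eqref{eq:kkt}.
\end{theorem}
\begin{proof}
The second equation of \eqref{eq:fix} says that $\mu^*=-\pi^*\one$ for some $\pi^*\in\R$. The third can be solved for $z^*$ exactly when $\one\tr p^*=\one\tr D$. So \eqref{eq:fix} reduces to \eqref{eq:kkt}, which has a solution by Theorem \ref{thm:game}.
\end{proof}
With the signs in \eqref{eq:T}, the common value of the $\mu_i^*$ is thus the negative of the clearing price.

\subsection{Convergence}
We can now prove the main theorem of \cite{Wang}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:convex} and \ref{as:feas} hold, let $\Theta$ be positive definite, and let $0\le\eta<1/3$. From any starting points, the iterates \eqref{eq:sgne} converge to a point $(p^*,z^*,-\pi^*\one)$, where $(p^*,\pi^*)$ is a primal-dual optimal solution of \eqref{eq:central}. With $b^*=D-p^*-\pi^*a$, the profile $(p^*,b^*)$ is a GNE of \eqref{eq:game}.
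\end{theorem}
\begin{proof}
By Theorems \ref{thm:game} and \ref{thm:fix}, it suffices to show that $\omega_t$ converges to a fixed point of $\T$. Put $y_t=2\omega_t-\omega_{t-1}$ and
\begin{equation}\label{eq:V}
V_t(w)=(1-2\eta)\|\omega_t-w\|_\Theta^2+\eta\|y_t-w\|_\Theta^2.
\end{equation}
As a polynomial in $w$, $V_t$ has quadratic part $(1-\eta)\|w\|_\Theta^2$ and linear part $-2\langle\omega_t-\eta\omega_{t-1},w\rangle_\Theta$. Hence
\[
V_t(w)-V_{t+1}(w)=c_t-2\langle\tilde\omega_t-\omega_{t+1},w\rangle_\Theta,
\]
with $c_t$ independent of $w$. By Lemma \ref{lem:angle} with $\omega=\tilde\omega_t$, this difference is at least as large at any fixed point $\omega^*$ as at $\omega_{t+1}$. Since $\omega_t$ and $y_{t+1}$ are equally far from $\omega_{t+1}$, evaluating \eqref{eq:V} at $w=\omega_{t+1}$ gives
\begin{align}
V_t(\omega^*)-V_{t+1}(\omega^*)&\ge(1-3\eta)\|\omega_t-\omega_{t+1}\|_\Theta^2\nonumber\\
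&\quad+\eta\|y_t-\omega_{t+1}\|_\Theta^2.\label{eq:descent}
\end{align}

A fixed point $\omega^*$ exists by Theorem \ref{thm:fix}. The sequence $V_t(\omega^*)$ is nonnegative and nonincreasing, so $\omega_t$ is bounded by \eqref{eq:V}, and $\omega_{t+1}-\omega_t\to0$ by \eqref{eq:descent}. Choose a subsequence along which $\omega_t\to\bar\omega$. Along it, $\tilde\omega_t$, $\omega_{t+1}$ and $y_t$ also tend to $\bar\omega$. Continuity gives $\T\bar\omega=\bar\omega$, so \eqref{eq:descent} applies with $\omega^*=\bar\omega$. Thus $V_t(\bar\omega)$ is nonincreasing, and it tends to zero along the subsequence. Therefore $V_t(\bar\omega)\to0$, and $\omega_t\to\bar\omega$.
\end{proof}

The next two remarks are not needed for the theorem.

\begin{remark}\label{rem:end}
Theorem \ref{thm:main} also holds for $\eta=1/3$. The strict inequality was used only to show that $d_t=\omega_t-\omega_{t-1}$ tends to zero. For $\eta=1/3$, the last term of \eqref{eq:descent} gives $d_{t+1}-d_t\to0$. Hence $\omega_{t+k}-\omega_t-kd_t\to0$ for each fixed $k\ge1$. With $M=\sup_t\|\omega_t\|_\Theta<\infty$, we get $\limsup_t\|d_t\|_\Theta\le2M/k$ for every $k$, so again $d_t\to0$.
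\end{remark}

\begin{remark}\label{rem:origin}
The form of \eqref{eq:V} is explained by the identity
\begin{align*}
\omega_{t+1}-\tilde\omega_t&=(1-3\eta)(\omega_{t+1}-\omega_t)\\
&\quad+\eta(3\omega_{t+1}-4\omega_t+\omega_{t-1}).
\end{align*}
The two differences are those of implicit Euler and BDF2, and both weights are nonnegative exactly when $0\le\eta\le1/3$. With $e_t=\omega_t-w$, the classical energies of these schemes are $\|e_t\|_\Theta^2$ and $\|e_t\|_\Theta^2+\|2e_t-e_{t-1}\|_\Theta^2$ \cite{HW,Emmrich}. Combining them with the same weights gives $V_t$. Proximal methods built from backward differentiation formulas are studied in \cite{HS}.

By the parallelogram law,
\[
V_t(w)=\|e_t\|_\Theta^2-\eta\|e_{t-1}\|_\Theta^2+2\eta\|e_t-e_{t-1}\|_\Theta^2.
\]
This is the sequence used in \cite{AA,Wang}. It is also $1-\eta$ times the function of \cite{MBG}, specialized to this setting. The saving comes from writing it as \eqref{eq:V} and letting the reference point vary.
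\end{remark}

\section{Illustrative Examples}\label{sec:ex}
Take $n=2$, $a_1=a_2=-1$, $\Omega_1=\Omega_2=[0,1]$, $h_1(x)=0$ and $h_2(x)=x$. Then $\kappa_1=\kappa_2=1$.

\subsection{Feasibility and connectedness}
Any limit of SGNE is a fixed point of $\T$, and so solves \eqref{eq:fix}. For $D=(3,0)$, each player's problem is feasible for every bid of the other player, but \eqref{eq:fix} has no solution. Feasibility must therefore be joint. For $D=(3/2,0)$ the market is feasible, but \eqref{eq:fix} has no solution if the communication link is removed. So connectedness cannot be dropped either.

\subsection{Non-unique bids}
For $D=(1,0)$, the supply curves are $S_1(\pi)=[\pi+1]_{[0,1]}$ and $S_2(\pi)=[\pi-1]_{[0,1]}$. By Theorem \ref{thm:game}, $p=(1,0)$ and $b=(\pi,\pi)$ form a GNE for every $\pi\in[0,1]$. Both inequalities in Assumption \ref{as:feas} are strict here. Hence strict feasibility does not give the uniqueness of bids asserted in \cite[Theorem 2]{Wang}, which is why Theorem \ref{thm:main} says ``a GNE''. The convergence of the whole sequence does not depend on uniqueness.

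\section{Conclusion}\label{sec:concl}
We have given an elementary proof that SGNE converges to a GNE in a feasible market with convex differentiable costs and a connected undirected graph, whenever $\Theta$ is positive definite and $0\le\eta\le1/3$. Supply curves provide a fixed point and the inequality \eqref{eq:angle}, and one evaluation of the two-square energy turns this inequality into descent. That last step and the limit argument use nothing else about the market. They apply to any continuous map of a finite-dimensional space that has a fixed point and satisfies \eqref{eq:angle}.

\end{document}
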